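# Sparse Crossing with Witness Terms

Claude

*Autonomous unpublished manuscript*

**Algebraic Machine Learning turns a consistent set of positive and negative order relations into an atomized semilattice that satisfies them. Martin-Maroto and de Polavieja justify their algorithm with a dual algebra, an invariant called the trace, and three separately proved theorems. Here we give a simpler proof. Each atom of the dual can be read as an ordinary term, and the trace of an element only records which of these terms lie above it. Correctness then depends on when a crossing changes what lies below a fixed term, a question settled in two cases. The same two cases give both the trace-invariance theorem and the theorem that Full Crossing produces the freest model. Termination follows by counting, with an explicit bound.**

## 1 Introduction

Learning from examples can be posed as the search for a model of a set of algebraic relations. Martin-Maroto and de Polavieja [1] developed this idea for semilattices, and later work refined the theory [2] and its applications [3]. The method rests on the correctness of their embedding algorithm:

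> *For any consistent set $R$ of positive and negative relations and any starting model, the trace constraints can be enforced. Sparse Crossing of the positive relations, in any order and with any reductions in between, then produces a model of $R$.*

We take this as the main theorem of [1], together with the three results that make it up. Theorem 1 of [1] says when Full Crossing preserves traces, Theorem 6 says which relations a crossing creates, and Theorem 7 says that the trace constraints can be enforced.

Here we prove all of these statements for the same algorithm, using only the definitions. We first show that the trace is a part of the order relation of the model being built. After that, one short argument replaces the separate proofs of Theorems 1 and 6, and a count replaces the proof of Theorem 7. **Section 2** describes the algorithm on a toy problem, and the proofs are in **Appendix B**.

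The same paper derives a relation between test error and compression, using approximations and an unproved inequality. In **Appendix D** we obtain it rigorously, as an upper bound, from a known argument of learning theory.

## 2 The embedding algorithm

### 2.1 A toy problem

We borrow the vertical bar problem of [1]. The constants $c_1,\dots,c_4$ stand for the pixels of a $2\times2$ image in black, and $c_5,\dots,c_8$ for the same pixels in white. Two training images have a bar,

$$T_1^+=\{c_1,c_2,c_7,c_8\},\qquad T_2^+=\{c_3,c_4,c_5,c_6\},$$

and three do not,

$$T_1^-=\{c_2,c_4,c_5,c_7\},\qquad T_2^-=\{c_3,c_5,c_6,c_8\},\qquad T_3^-=\{c_4,c_5,c_6,c_7\}.$$

A further constant $v$ has to satisfy $v<T_i^+$ and $v\not<T_j^-$.

### 2.2 Terms, atoms and models

Fix a finite set $C$ of constants. A *term* is a nonempty subset of $C$, and the merge $\odot$ of terms is their union. An *atom* is also described by a nonempty subset of $C$, the constants that contain it. An atom *meets* a term if the two sets intersect, and *misses* it otherwise.

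An atomized model $M$ is a finite family of atoms. It always includes the atom $0=C$. Its order, which is reflexive, is

$$x<y \iff \text{no atom of } M \text{ meets } x \text{ and misses } y. \tag{1}$$

This describes a semilattice: each term stands for the set of atoms that meet it, and $\odot$ becomes the union of these sets.

A training set $R$ consists of a set $R^+$ of relations $a<b$ and a set $R^-$ of relations $a\not<b$. It is *consistent* if some semilattice satisfies it.

### 2.3 Atoms of the dual as terms

The dual $M^*$ of [1] is a directed graph. It has a node $[t]$ for every constant and every term in use, a node $[\phi]$ for every atom of $M$, and finitely many atoms $\zeta$ of its own. Its edges are the transitive closure of:

- $[t]\to[s]$, when $s\subseteq t$ or $(s<t)\in R^+$;
- $[t]\to[\phi]$, when $\phi$ meets $t$;
- one or more edges $\zeta\to[t]$ for each $\zeta$.

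The *trace* of an atom is $\mathbf{Tr}(\phi)=\{\zeta:\zeta\to[\phi]\}$. The trace of a term is the intersection of the traces of the atoms that meet it.

To each $\zeta$ we attach its *witness term*

$$T_\zeta=\{c\in C:\zeta\to[c]\}.$$

A path from $\zeta$ to $[\phi]$ ends in an edge $[t]\to[\phi]$ with some $c\in t\cap\phi$, and then $c\in T_\zeta$. Conversely, any $c\in T_\zeta\cap\phi$ gives the path $\zeta\to[c]\to[\phi]$. Together with (1), this shows

$$\zeta\in\mathbf{Tr}(\phi)\iff\phi\text{ meets }T_\zeta,\qquad\qquad \zeta\in\mathbf{Tr}(x)\iff x<T_\zeta. \tag{2}$$

The trace of $x$ is therefore the list of witnesses above $x$. In the toy problem one dual atom is placed under each $[T_j^-]$, and the three witnesses are the negative images themselves.

### 2.4 Trace constraints

We say that a term $t$ *respects* the relation $a<b$ if, in $M$,

$$b<t\ \Rightarrow\ a<t.$$

The trace constraints of [1] are $\mathbf{Tr}(b)\subseteq\mathbf{Tr}(a)$ for a positive relation and $\mathbf{Tr}(b)\not\subseteq\mathbf{Tr}(a)$ for a negative one. By (2) they read:

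**(P)** For $(a<b)\in R^+$, every witness respects $a<b$.

**(N)** For $(a\not<b)\in R^-$, some witness has $b<T_\zeta$ and $a\not<T_\zeta$.

The constraints are enforced by repeating two steps, in any order, until none is violated.

*Negative repair.* Suppose (N) fails for $a\not<b$. Look for a $\zeta$ with $b<T_\zeta$ and $a\not\subseteq T_\zeta$. If there is none, create a new $\zeta$ with the edge $\zeta\to[b]$. Then choose $c\in a\setminus T_\zeta$ and add the atom $\{c\}$ to $M$.

*Positive repair.* Suppose $T_\zeta$ does not respect $(a<b)\in R^+$. If there is a constant $c\in b\setminus T_\zeta$, add the atom $\{c\}$ to $M$. Otherwise add the edge $\zeta\to[a]$.

These are Algorithms 1 and 2 of [1]. **Appendix C** compares our descriptions with the original pseudocode.

In the toy problem, starting from the atom $0$ alone, a negative repair adds $\{v\}$. Positive repairs can then add $\{c_1\}$, $\{c_3\}$ and $\{c_4\}$. No positive image now lies below a negative one, and all constraints hold.

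### 2.5 Full and Sparse Crossing

To enforce $a<b$, call *rows* the atoms that meet $a$ and miss $b$, and *columns* the atoms that meet $b$. A *crossing of $a$ into $b$* replaces each row $\phi$ by one or more atoms $\phi\cup\varepsilon$, with $\varepsilon$ a column. These are the *children* of $\phi$. Every other atom stays and is its own child. *Full Crossing* uses every column for every row.

We say that a crossing *keeps* a term $t$ if every row that misses $t$ has a child that misses $t$.

*Sparse Crossing* selects enough children to keep the witnesses. For each row $\phi$, it lists the witnesses that $\phi$ misses and tries the columns in random order. A column is accepted if it misses some witness still on the list, and all the witnesses it misses are struck off. The row is finished when the list is empty. If the list starts empty, the first column is accepted.

Thus, whenever Full Crossing keeps all the witnesses, Sparse Crossing finishes and keeps them too.

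In the toy problem, crossing $v$ into $T_1^+$ replaces $\{v\}$ by $\{v,c_1\}$. Crossing $v$ into $T_2^+$ then needs two children. The atom $\{v,c_1,c_3\}$ misses $T_1^-$ and $T_3^-$, and the atom $\{v,c_1,c_4\}$ misses $T_2^-$.

### 2.6 Reduction

A *reduction* deletes atoms. It retains $0$ and, for every constant $c$ and witness with $c\not<T_\zeta$, at least one atom that contains $c$ and misses $T_\zeta$.

In the toy problem it can delete $\{c_1\}$, $\{c_3\}$ and $\{c_4\}$, which leaves the model found in [1].

## 3 Analysis of solutions

### 3.1 Why negative relations survive

A crossing can turn a negative relation into a positive one. Constraint (N) guards against this, because $b<T_\zeta$ and $a\not<T_\zeta$ together exclude $a<b$. It is therefore enough that the terms below each witness never change.

**Theorem 1** shows that nothing changes below a kept term, and that Full Crossing keeps exactly the terms that respect the relation being crossed. Constraint (P) asks the witnesses to be such terms. With the termination of the repairs (**Theorem 3**), this gives the main theorem (**Theorem 4**).

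### 3.2 Trace invariance and freedom

**Theorem 1** holds for every term, whether or not it comes from the dual. Applied to the witnesses, it is the trace-invariance theorem. Applied to $y$ or $y\odot a$, it shows that Full Crossing creates a relation $x<y$ only when that relation is forced (**Theorem 2**).

### 3.3 Error and compression

A model with $Z$ atoms that satisfies $n$ examples has compression ratio $\kappa=n/Z$. For a model drawn at random among these, **Theorem 5** bounds the test error by $|C|\ln 2/\kappa$ plus a confidence term. This part is independent of the crossing operations.

## 4 Discussion

The simplification comes from Equation (2). In [1], trace invariance is a distributivity computation in the dual, and the freest model theorem needs a second argument about discriminants. The later treatments also have one theorem for the freest model [2, Theorem 16] and another for the trace [3, Theorem 27]. We carry out the distributivity computation one term at a time, and it then proves both. For termination, [1] argues that finitely many changes can be made to the existing nodes, but gives no bound on the dual atoms created along the way. Our count includes them.

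Several ingredients are not ours. The algorithm and the trace are from [1], and atoms are treated as sets of constants in [2]. The complement of $T_\zeta$ appears in Section 3.4 of [1], where it serves to build a memorizing model. We do not know of an earlier proof based on the second half of (2).

In the language of closure systems [4], complements of atoms generate the closed sets and positive relations are implications. Our word "respects" comes from that setting. Full Crossing then corresponds to adding an implication by pairwise intersections, as in the work of Wild [5] and Rudolph [6]. The passage from $y$ to $y\odot a$ reflects the classical description of a principal congruence of a semilattice. A counterpart of Full Crossing for congruences is studied in [7].

We claim no novelty for Appendix D. It is the argument behind Occam's razor [8] and the PAC-Bayesian bounds [9, 10].

## Appendix A: Notation

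The set $\mathbf{GL}^a(x)$ of [1] consists of the atoms that meet $x$. The discriminant $\mathbf{dis}(a,b)$ is our set of rows. The symbol $\subset$ of [1] allows equality and is written $\subseteq$ here.

The trace of an atom after a crossing is the intersection of the traces of its children. In [1] a column $\varepsilon$ is replaced by a copy of itself together with the new atoms $\phi\cup\varepsilon$. These contain $\varepsilon$, so they do not affect the intersection and the two conventions agree.

A relation *follows* from others if it holds in every semilattice that satisfies them.

## Appendix B: Theorems

**Theorem 1.** *Let $M'$ result from $M$ by a crossing of $a$ into $b$, and let $t$ be any term.*

*i) $M'$ satisfies $a<b$ and every positive relation of $M$.*

*ii) If the crossing keeps $t$, the same terms lie below $t$ in $M$ and in $M'$.*

*iii) Full Crossing keeps $t$ if and only if $t$ respects $a<b$.*

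*Proof.* i) The rows have been removed and their children meet $b$, so $a<b$. Each atom of $M'$ is a union of atoms of $M$. If a union meets $x$ and misses $y$, so does one of its members. Hence $x\not<y$ in $M'$ implies $x\not<y$ in $M$.

ii) If an atom of $M$ meets $x$ and misses $t$, so does one of its children. Hence $x\not<t$ persists, and $x<t$ persists by i).

iii) Suppose $b\not<t$, so that $t$ respects $a<b$. Some column $\varepsilon$ misses $t$. For each row $\phi$ that misses $t$, the child $\phi\cup\varepsilon$ misses $t$, so $t$ is kept.

Suppose $b<t$. Every column meets $t$, and so does every child of a row. Thus $t$ is kept exactly when no row misses $t$. An atom that misses $t$ also misses $b$, so it is a row exactly when it meets $a$. Thus $t$ is kept exactly when $a<t$. ∎

Part i) contains Theorem 6 i) of [1]: if $a\not<b$ in $M$, then $M'$ has strictly more positive relations, that is, it is strictly less free. The next theorem gives Theorem 1 of [1], without its hypothesis $[b]\to[a]$, and Theorem 6 ii).

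**Theorem 2.** *Let $M'$ result from $M$ by Full Crossing of $a$ into $b$.*

*i) The traces of all atoms are unchanged if and only if $\mathbf{Tr}(b)\subseteq\mathbf{Tr}(a)$.*

*ii) $M'$ satisfies $x<y$ if and only if this relation follows from $a<b$ and the positive relations of $M$.*

*Proof.* i) Children contain their parent, so by (2) the first condition says that every witness is kept. The second says that every witness respects $a<b$. Apply Theorem 1 iii).

ii) The "if" direction is Theorem 1 i). Conversely, let $x<y$ in $M'$. Put $t=y\odot a$ if $b<y$ in $M$, and $t=y$ otherwise. In both cases $t$ respects $a<b$, and $t<y$ follows from $a<b$ and the positive relations of $M$. We have $x<t$ in $M'$, hence in $M$ by Theorem 1 iii) and ii). Then $x<y$ follows from $x<t$ and $t<y$. ∎

The next theorem is Theorem 7 of [1], with a bound added.

**Theorem 3.** *Let $R$ be consistent. From any model and any dual with $z_0$ atoms, the repairs enforce all trace constraints in at most $|C|(z+1)$ steps, where $z\le z_0+|R^-|$ is the final number of dual atoms.*

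*Proof.* Fix a semilattice $S$ that satisfies $R$. An edge $[t]\to[s]$ implies $s<t$ in $S$. An atom $\zeta$ created under $[b]$ therefore starts with $b\subseteq T_\zeta$, and with $T_\zeta<b$ in $S$. Both facts persist. Indeed, an edge $\zeta\to[d]$ is added only when $e\subseteq T_\zeta$ for some $(d<e)\in R^+$, and each constant $c$ that it brings in satisfies $c<d<e<T_\zeta$ in $S$.

For $(a\not<b)\in R^-$, such a $\zeta$ thus has $b\subseteq T_\zeta$ and $a\not\subseteq T_\zeta$ at all times. So the negative repair can always be carried out, and it creates at most one dual atom per relation.

Consider a repair that creates no dual atom. If it adds an edge $\zeta\to[a]$, it enlarges $T_\zeta$, since $a\not<T_\zeta$ beforehand. Otherwise it adds an atom $\{c\}$ with $c\notin T_\zeta$. In that case $c<T_\zeta$ beforehand: in a positive repair $c\in b$ and $b<T_\zeta$, and in a negative repair $c\in a$ and $a<T_\zeta$ because (N) fails. By (1), the atom $\{c\}$ was not yet in $M$.

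Every repair therefore creates or enlarges a witness, which can happen at most $|C|z$ times, or adds a new atom $\{c\}$, which can happen at most $|C|$ times. ∎

**Theorem 4 (main theorem).** *Let $R$ be consistent. Starting from any model, enforce the trace constraints. Then apply Sparse Crossing once to each relation of $R^+$, in any order, with any reductions before, between or after the crossings. Every step finishes, and the final model satisfies $R$.*

*Proof.* Theorem 3 establishes (P) and (N), and the witnesses are fixed from then on. Both constraints depend only on which terms lie below each witness.

While (P) holds, Full Crossing of any relation of $R^+$ keeps the witnesses, by Theorem 1 iii). So Sparse Crossing finishes and keeps them, and by Theorem 1 ii) it changes nothing below them.

A reduction changes nothing below them either. Deleting atoms preserves positive relations. If $x\not<T_\zeta$, then $c\not<T_\zeta$ for some $c\in x$, and the reduction retains an atom that contains $c$ and misses $T_\zeta$.

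Hence (P) and (N) hold to the end, and (N) implies the relations of $R^-$ by transitivity. Each relation of $R^+$ holds after its crossing, and later crossings and reductions preserve it. ∎

## Appendix C: Algorithms

Equation (2) translates the pseudocode of [1] into the steps of Section 2.

| Algorithm of [1] | Set in the pseudocode | Meaning here |
|---|---|---|
| 1 | $U=\mathbf{Tr}(b)$ | the $\zeta$ with $b<T_\zeta$ |
| 1 | $\mathbf\Omega(a)\setminus\mathbf{GU}(\zeta)$ | the duals of the constants in $a\setminus T_\zeta$ |
| 2 | $\mathbf\Gamma(\zeta,b)$ | $b\setminus T_\zeta$ |
| 3 | $A$, $B$, $\Delta$ | rows, columns, witnesses still on the list |
| 4 | $W_c\setminus\mathbf{Tr}(c)$ | the $\zeta$ with $c\not<T_\zeta$ that still need an atom |

We never delete the atom $0$. It affects no relation and ensures that there is always a column.

Algorithm 3 can be read as allowing the children of earlier rows to serve as extra columns. The proof of Theorem 4 covers this reading, since each child of a row is still a union of old atoms that contains its parent and meets $b$.

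When Algorithm 1 needs a new dual atom, it may place it under any node $h\in\mathbf{GL}^c([b])\setminus\mathbf{GL}([a])$. We took $h=[b]$, which is allowed whenever $R$ is consistent. The count $|C|(z+1)$ remains valid for other choices, and no further atom is created for a relation once one has been placed under $[b]$. A uniformly random choice of $h$ therefore terminates with probability one. The preprocessing of [1, Section 2.6] places an atom under each such $[b]$ at the start. With those atoms present the choice never arises, and every run terminates.

Some such provision is necessary. The relations $u<w$, $v<u\odot w$ and $v\not<u$ hold in the model with atoms $0$ and $\{v,w\}$. The choice $h=[w]$ is allowed and creates the witness $\{u,w\}$. A positive repair enlarges it to $\{u,v,w\}$, and (N) fails again. A run that skips the preprocessing and always chooses $[w]$ never ends.

## Appendix D: A bound on error from compression

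Let $R$ consist of $n$ independent draws from a distribution on positive and negative relations. Let $\epsilon(M)$ be the probability that $M$ violates a fresh draw. Let $\Omega_Z$ be a set of atomizations with $Z$ atoms, fixed in advance, and let $\Omega_{Z,R}$ contain those that satisfy $R$. When $\Omega_{Z,R}$ is nonempty, draw $M$ uniformly from it.

**Theorem 5.** *For $0<\sigma<1$, with probability at least $1-\sigma$, either $\Omega_{Z,R}$ is empty or*

$$\epsilon(M)\le\frac{\ln|\Omega_Z|-\ln|\Omega_{Z,R}|+\ln(1/\sigma)}{n}.$$

*If $\Omega_{Z,R}$ is almost surely nonempty, then also*

$$\mathbb E\,\epsilon(M)\le\frac{\ln|\Omega_Z|-\mathbb E\ln|\Omega_{Z,R}|}{n}.$$

*Proof.* Put $X=|\Omega_{Z,R}|\,e^{n\epsilon(M)}$, with $X=0$ if $\Omega_{Z,R}$ is empty. A fixed model $K$ satisfies $R$ with probability $(1-\epsilon(K))^n$, so

$$\mathbb E X=\sum_{K\in\Omega_Z}(1-\epsilon(K))^n\,e^{n\epsilon(K)}\le|\Omega_Z|.$$

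Markov's inequality gives the first claim. Jensen's inequality $\mathbb E\ln X\le\ln\mathbb EX$ gives the second. ∎

Since $|\Omega_Z|\le2^{|C|Z}$, the first bound is at most $|C|\ln2/\kappa+\ln(1/\sigma)/n$. For $p$ binary pixels and atoms chosen among $3^p$ possibilities, as in [1], the factor $|C|\ln 2$ becomes $p\ln3$. Any lower bound on $|\Omega_{Z,R}|$ improves these estimates, although we do not prove the one that [1] estimates from symmetries.

The main text of [1] writes the relation as an equality, while its Appendix E derives an upper bound. Only the bound holds in general. If $\Omega_Z$ consists of two models with errors $0$ and $1/2$, the expected error decays exponentially in $n$, whereas the right side is asymptotic to $\ln 2/n$.
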